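# $L^p$ Simultaneous Approximation by Neural Networks with One Hidden Layer: A Proof without Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao, Li and Xu stated that a network with $(n+1)(n-|m|+1)$ hidden units approximates a derivative of order $|m|$ and class $Lip(\alpha)$ with $L^p$ error $O(n^{-\alpha/2})$. This number of units is miscounted, and the statement is false in five or more variables. We prove the estimate in every dimension with the corrected number, which is the printed one in dimensions one and two. The proof smooths the function, applies Fourier inversion, and samples the hidden layer. It uses no polynomial approximation and only the finite smoothness of the activation function assumed in the original statement.

**Key words:** neural network; simultaneous approximation; number of hidden units; rate of convergence; Fourier inversion

## 1 Introduction

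A network with one hidden layer of $M$ units and activation function $\varphi$ computes a function

$$N(x)=\sum_{k=1}^{M}c_k\varphi(w_k\cdot x+b_k),\qquad x\in\mathbb R^s,\tag{1.1}$$

with weights $w_k\in\mathbb R^s$, thresholds $b_k\in\mathbb R$ and coefficients $c_k\in\mathbb R$, some of which may be zero. The density of these functions was established by Cybenko [1], Hornik [2] and Leshno *et al.* [3]. Rates were obtained by Barron [4], Mhaskar [5] and others; see the survey [6]. Derivatives are included in Refs.[7–10].

Cao, Li and Xu [11, Theorem 4.1] fix a multi-index $m$ of order $r=|m|$. They assume that $\varphi\in C^{r+1}(\mathbb R)$, and that $\varphi',\dots,\varphi^{(r+1)}$ are bounded and all nonzero at some point $\theta$. For a compact set $S$, $1\le p\le\infty$ and $D^mf\in Lip(\alpha)$, they assert that a network with $(n+1)(n-r+1)$ units satisfies

$$\|D^mN-D^mf\|_{L^p(S)}\le Cn^{-\alpha/2}.\tag{1.2}$$

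Two minor corrections are needed. By homogeneity, $C$ must be proportional to the size of $f$. Also, affine $\varphi$ must be excluded, which the hypotheses already do when $r\ge1$.

The number of units needs a substantial correction. The network constructed in Ref.[11] is a triple sum, and the stated count omits the index that runs over directions. The sum has $(n-r+1)\binom{n+s}{s}$ terms, or $(n-r+1)\binom{n+s-1}{s-1}$ if the terms in each direction share their units. We therefore put

$$d=\max(s,2),\qquad \nu_n=(n-r+1)\binom{n+d-1}{d-1}.\tag{1.3}$$

For $s\ge2$ this is the smaller of those two numbers, and for $s\le2$ it is the printed number.

We prove (1.2) with $\nu_n$ units for all $s$, $p$, $m$, $\alpha$ and all non-affine $\varphi$ allowed in Ref.[11]. The proof occupies Sections 2–4. The argument in Ref.[11] rests on an estimate for the Bernstein–Durrmeyer operator whose proof is omitted, a quoted decomposition into ridge polynomials, and a Vandermonde construction. We need none of these. For $p<\infty$ we need only Fourier inversion and the moments of a sample mean; for $p=\infty$ we add Plancherel's identity.

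The shortest earlier route known to us is Mhaskar's [5], which also passes through polynomials. Like the proof in Ref.[11], it divides by $\varphi^{(i)}(\theta)$ for arbitrarily large $i$. Neither argument therefore covers the stated hypotheses, which allow splines, for example. Where Mhaskar's argument applies it needs fewer units than ours, and we do not claim to shorten it.

Our ingredients have known sources:

- The representation in Section 2 is the ridgelet formula of Murata [12] and Candès [13]. For general activations and the choice of a band-pass filter, see Sonoda *et al.* [14,15].
- The sampling idea is Maurey's [16]. It was applied to networks in Ref.[4] and to derivatives in Refs.[7,9]. Ref.[9] also uses differences of translates of $\varphi$, as we do.
- The closest works are those of Neufeld and Schmocker [10] and of Mao, Siegel and Xu [17]. The former sample a ridgelet representation for targets of Barron type, with $p<\infty$ and a condition on $\hat\varphi$. The latter combine smoothing, a Plancherel estimate and discretization for powers of ReLU.

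What we add is a direct estimate of the representation, valid for every bounded non-constant continuous activation, that is strong enough to reach (1.3).

Section 5 returns to the printed count. We show that it fails for $s\ge5$, and prove it in part for $s=3,4$. **For $s=3,4$ and general $\varphi$, we do not decide whether the printed count suffices.**

## 2 Representation by a Continuous Hidden Layer

We use the usual multi-index notation. For vectors, $|x|$ is the Euclidean norm and $\langle x\rangle=1+|x|$. We put $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. Norms and integrals without a domain are taken over the whole space. In this section $a$ and $C$ depend only on $\sigma$, $s$ and $r$.

**Theorem 2.1.** Let $\sigma:\mathbb R\to\mathbb R$ be bounded, continuous and non-constant. Let $R\ge1$, and let $F$ be a real Schwartz function on $\mathbb R^s$ with $\hat F(\xi)=0$ for $|\xi|>R$. Then

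$$F(x)=\iint A(w,b)\,\sigma(w\cdot x+b)\,dw\,db\tag{2.1}$$

for a real Schwartz function $A$ that vanishes for $|w|>aR$. Its mass $V=\iint\langle w\rangle^r|A(w,b)|\,dw\,db$ satisfies

$$V\le CR^{d-1}\sum_{|j|\le r+1}\|D^jF\|_1,\tag{2.2}$$

$$V\le CR^{(d-1)/2}\sum_{|j|\le r+1}\|\langle x\rangle D^jF\|_2.\tag{2.3}$$

**Proof.** Since $\sigma$ is not a polynomial, the support of the distribution $\hat\sigma$ is not contained in $\{0\}$. Since $\sigma$ is real, this support is symmetric. Hence there are $a>1$ and a smooth complex function $\chi$, supported in $[1/a,a]$, with $\int\sigma\hat\chi=1$. Define

$$u_w(\tau)=\chi(\tau)\Big(\frac{\tau}{2\pi}\Big)^s\hat F(\tau w),\qquad A(w,b)=\int u_w(\tau)e^{-i\tau b}\,d\tau .$$

The function $u_w(\tau)$ is smooth and compactly supported in $(w,\tau)$, and vanishes for $|w|>aR$. So $A$ is a Schwartz function that vanishes there too. Fourier inversion gives

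$$\int A(w,b-w\cdot x)\,dw=\int\chi(\tau)e^{-i\tau b}\left[\Big(\frac{\tau}{2\pi}\Big)^s\int\hat F(\tau w)e^{i\tau w\cdot x}dw\right]d\tau=F(x)\hat\chi(b).$$

Multiplying by $\sigma(b)$ and integrating in $b$ yields (2.1). We may replace $A$ by its real part, so it suffices to bound $V$ for the complex $A$.

Let $\eta_l$ be the Fourier transform of $(2\pi)^{-s}\tau^{s-l}\chi(\tau)$. Since $(i\tau w)^j\hat F(\tau w)=\widehat{D^jF}(\tau w)$, we have

$$(iw)^jA(w,b)=\int D^jF(y)\,\eta_{|j|}(b+w\cdot y)\,dy .$$

Taking $L^1$ norms in $b$ and summing over $j$ gives

$$\langle w\rangle^{r+1}\|A(w,\cdot)\|_1\le C\sum_{|j|\le r+1}\|D^jF\|_1 .$$

This proves (2.2), because

$$\int_{|w|\le aR}\langle w\rangle^{-1}dw\le CR^{d-1}.\tag{2.4}$$

For (2.3), apply the Cauchy–Schwarz inequality in $b$ with weight $1+b^2/\langle w\rangle^2$, and then Plancherel's identity:

$$\|A(w,\cdot)\|_1^2\le2\pi^2\langle w\rangle\Big(\|u_w\|_2^2+\frac{\|u_w'\|_2^2}{\langle w\rangle^2}\Big)\le C\langle w\rangle\int_{1/a}^{a}\big(|\hat F|^2+|\nabla\hat F|^2\big)(\tau w)\,d\tau .$$

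The Cauchy–Schwarz inequality in $w$, (2.4) and the substitution $\xi=\tau w$ now give

$$V^2\le CR^{d-1}\int\langle w\rangle^{2r+1}\|A(w,\cdot)\|_1^2\,dw\le CR^{d-1}\int\langle\xi\rangle^{2r+2}\big(|\hat F|^2+|\nabla\hat F|^2\big)\,d\xi .$$

By Plancherel's identity and the Leibniz rule, the last integral is at most $C\sum_{|j|\le r+1}\|\langle x\rangle D^jF\|_2^2$. □

## 3 Sampling of the Hidden Layer

Formula (2.1) expresses $F$ as the expectation of one random unit, and we approximate it by a sample mean. Fix a closed cube $Q\subset\mathbb R^s$ of side at least $1$ and an even integer $q\ge2$. The constant $C$ may now depend on these as well.

**Theorem 3.1.** In Theorem 2.1, suppose also that $\sigma',\dots,\sigma^{(r+1)}$ are continuous and bounded. For every integer $M\ge1$ there is a network $N$ with $M$ units and activation $\sigma$ such that, for all $|j|\le r$,

$$\|D^j(N-F)\|_{L^q(Q)}\le CVM^{-1/2},\tag{3.1}$$

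$$\|D^j(N-F)\|_{L^\infty(Q)}\le CVM^{-1/2}\big(RM^{1/2}\big)^{s/q}.\tag{3.2}$$

All coordinates of its weights can be taken nonzero.

**Proof.** We may assume $V>0$. Draw $(w,b)$ with probability density $\langle w\rangle^r|A(w,b)|/V$, and put

$$U(x)=V\operatorname{sgn}A(w,b)\,\langle w\rangle^{-r}\sigma(w\cdot x+b).$$

For $|j|\le r$ we have $|D^jU|\le CV$, $|\nabla D^jU|\le CVR$ and $\mathbb E\,D^jU=D^jF$. Let $N$ be the average of $M$ independent copies of $U$.

For fixed $x$ and $j$, the quantity $M\,D^j(N-F)(x)$ is a sum of $M$ independent centred variables bounded by $CV$. Expand its $q$-th power. A product has zero expectation unless every index in it occurs at least twice, and at most $CM^{q/2}$ products have this property. Hence

$$\mathbb E\sum_{|j|\le r}\int_Q|D^j(N-F)|^q\,dx\le CV^qM^{-q/2}.$$

So (3.1) holds with positive probability. The coordinates of the weights are almost surely nonzero, and we fix an outcome with both properties.

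The function $e=D^j(N-F)/V$ satisfies $|e|\le C_0$ and $|\nabla e|\le C_0R$ for a constant $C_0$. Let $t=\max_Q|e|$. Then $|e|\ge t/2$ within distance $t/(2C_0R)\le1/2$ of a maximum point, hence on a part of $Q$ of measure at least $C^{-1}(t/R)^s$. By (3.1), $t^{q+s}R^{-s}\le CM^{-q/2}$. Thus $t\le CM^{-1/2}(RM^{1/2})^{s/(q+s)}$, which implies (3.2). □

## 4 Main Result and Its Proof

Let $S\subset\mathbb R^s$ be compact, $1\le p\le\infty$ and $0<\alpha\le1$. As in Ref.[11], functions are given on an open neighbourhood $\Omega$ of $S$, which we may take to be bounded. The translates in the modulus of smoothness leave $S$, so we read the Lipschitz condition on $\Omega$. Thus $g\in Lip(\alpha)$ means that

$$\|g\|_{Lip}=\|g\|_{L^p(\Omega)}+\sup_{h\ne0}|h|^{-\alpha}\|g(\cdot+h)-g\|_{L^p(\Omega\cap(\Omega-h))}<\infty .$$

Derivatives of $f$ may be weak derivatives. The constant $C$ is independent of $f$, $n$ and $M$.

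**Theorem 4.1.** Let $\varphi\in C^{r+1}(\mathbb R)$ be non-affine, with $\varphi',\dots,\varphi^{(r+1)}$ bounded, and let $n\ge\max(r,1)$.

(i) If $|m|=r$ and $D^mf\in Lip(\alpha)$, there is a network (1.1) with $\nu_n$ units such that

$$\|D^mN-D^mf\|_{L^p(S)}\le Cn^{-\alpha/2}\|D^mf\|_{Lip}.$$

(ii) If $D^jf\in Lip(\alpha)$ for all $|j|\le r$, there is a network (1.1) with $\nu_n$ units such that

$$\sum_{|j|\le r}\|D^jN-D^jf\|_{L^p(S)}\le Cn^{-\alpha/2}\sum_{|j|\le r}\|D^jf\|_{Lip}.$$

**Proof.** For every integer $M\ge1$, we prove both estimates with $2M$ units and with $R^{-\alpha}$ in place of $n^{-\alpha/2}$, where $R=M^{1/(2d)}$. This suffices: since $n-r+1\ge(n+1)/(r+1)$, the choice $M=\lfloor\nu_n/2\rfloor$ gives $M\ge n^d/C$. We begin with (ii), and normalize the sum on its right side to be $1$.

*Smoothing.* Take a cube $Q=[-L,L]^s\supset\Omega$ with $L\ge1$, and $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $S$. Let $g=\zeta f$, extended by zero. Then

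$$\|D^jg\|_p\le C,\qquad\|D^jg(\cdot+h)-D^jg\|_p\le C|h|^\alpha\qquad(|j|\le r,\ h\in\mathbb R^s).\tag{4.1}$$

The second bound follows from the product rule for small $h$, and from the first bound for all other $h$.

Fix a real Schwartz function $K$ with $\int K=1$ and $\hat K$ supported in the unit ball. Put

$$F(x)=\int g(x-y/R)K(y)\,dy .$$

Then $\hat F(\xi)=\hat g(\xi)\hat K(\xi/R)$, so $F$ satisfies the hypotheses of Theorem 2.1. For $|j|\le r$, write $\Delta_y=D^jg(\cdot-y/R)-D^jg$. Since $\int K=1$ and $\int\partial_iK=0$,

$$D^j(F-g)=\int\Delta_y\,K(y)\,dy,\qquad\partial_iD^jF=R\int\Delta_y\,\partial_iK(y)\,dy.\tag{4.2}$$

The function $\Delta_y$ is supported in $Q\cup(Q+y/R)$. So (4.1) and Hölder's inequality give $\|\langle x\rangle\Delta_y\|_v\le C\langle y\rangle^2R^{-\alpha}$ for $1\le v\le p$. In the same way $\|\langle x\rangle g(\cdot-y/R)\|_v\le C\langle y\rangle$, whence $\|\langle x\rangle F\|_v\le C$. Together with (4.2), these bounds yield

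$$\sum_{|j|\le r}\|D^j(F-g)\|_p\le CR^{-\alpha},\qquad\sum_{|j|\le r+1}\|\langle x\rangle D^jF\|_v\le CR^{1-\alpha}\quad(1\le v\le p).\tag{4.3}$$

*Sampling.* Since $\varphi'$ is not constant, $\sigma(t)=\varphi(t+t_0)-\varphi(t)$ is non-constant for some $t_0$. This function and its first $r+1$ derivatives are bounded. Let $N$ be given by Theorem 3.1. It is a network (1.1) with $2M$ units.

If $p<\infty$, take $q\ge p$. By (2.2) and (4.3), $V\le CR^{d-\alpha}$. Since $M^{1/2}=R^d$, (3.1) gives

$$\|D^j(N-F)\|_{L^p(Q)}\le CR^{-\alpha},\qquad|j|\le r.\tag{4.4}$$

If $p=\infty$, take $q=2s(d+1)$, so that the last factor in (3.2) equals $R^{1/2}$. By (2.3), (4.3) and $d\ge2$, we have $V\le CR^{(d+1)/2-\alpha}\le CR^{d-1/2-\alpha}$. So (4.4) holds again. As $g=f$ near $S$, (4.3) and (4.4) prove (ii).

*A single derivative.* The function $\psi=\varphi^{(r)}$ has a bounded continuous derivative. It is not affine, since otherwise $\varphi$ would be a polynomial with bounded derivative. Apply the case of order zero just proved to the activation $\psi$ and the function $D^mf$. We obtain an approximant $\sum_{k=1}^{2M}c_k\psi(w_k\cdot x+b_k)$ whose weights have no zero coordinate. It equals $D^mN$ for

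$$N(x)=\sum_{k=1}^{2M}\frac{c_k}{w_k^{\,m}}\,\varphi(w_k\cdot x+b_k),\tag{4.5}$$

and (i) follows. □

## 5 The Printed Number of Units

This section is not needed for Theorem 4.1. It examines when $\nu_n$ can be replaced by $(n+1)(n-r+1)$.

**Theorem 5.1.** Theorem 4.1(i) holds with $(n+1)(n-r+1)$ units in each of the following cases:

(a) $s\le2$;

(b) $s=3$ and $2\le p<\infty$;

(c) $s\le4$, $\varphi$ is infinitely differentiable near some $\theta$, and $\varphi^{(i)}(\theta)\ne0$ for all $i\ge r$.

**Proof.** In case (a) the two numbers coincide.

In case (b), repeat the proof of Theorem 4.1 with $R=M^{1/4}$. By (2.3) and (4.3), $V\le CR^{2-\alpha}$, so (3.1) again gives (4.4). Then take $M=\lfloor(n+1)(n-r+1)/2\rfloor\ge n^2/C$.

Case (c) is Mhaskar's argument [5], which we give with a classical kernel of Jackson type. Normalize $\|D^mf\|_{Lip}=1$ and let $g=\zeta D^mf$. For odd $k$, the function $(\sin(k\arcsin t)/t)^4$ on $[-1,1]$ is a polynomial of degree $4k-4$. It is at most $\min(k^4,t^{-4})$, and at least $(2k/\pi)^4$ for $|t|\le1/k$. Normalizing it to a probability density $J$ on $[-1,1]$ therefore gives $\int|t|J(t)\,dt\le C/k$.

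Let $P$ be the convolution of $g$ with $(2L)^{-s}\prod_iJ(x_i/(2L))$. On $Q$ it is a polynomial of degree at most $4k-4$ in each variable. By (4.1) with order zero and Jensen's inequality, $\|P-g\|_p\le Ck^{-\alpha}$.

With $\psi=\varphi^{(r)}$ we have, uniformly on $Q$,

$$x^l\psi^{(|l|)}(\theta)=\lim_{\delta\to0}\delta^{-|l|}\sum_{0\le j\le l}(-1)^{|l-j|}\binom lj\psi(\delta j\cdot x+\theta).$$

Hence $P$ is a uniform limit on $Q$ of networks with $(4k-3)^s$ units and activation $\psi$. Perturb their weights so that no coordinate vanishes, and integrate as in (4.5). Finally, let $k$ be the largest odd positive integer with $(4k-3)^s\le(n+1)(n-r+1)$. Then $Ck\ge n^{2/s}\ge n^{1/2}$. □

The counterexample follows the sign-counting method of Maiorov and Meir [18]. It uses Warren's theorem [19, Theorem 3]: if $T\ge l$, then $T$ real polynomials of degree at most $D$ in $l$ variables take at most $(4eDT/l)^l$ sign patterns in $\{-1,1\}^T$.

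**Theorem 5.2.** Let $s\ge5$, $0<\alpha\le1$, $S=[0,1]^s$ and $\varphi(t)=1/(1+t^2)$. Let $E_M(f)$ be the distance in $L^\infty(S)$ from $f$ to the networks (1.1). There is a bounded $\alpha$-Hölder function $f$ on $\mathbb R^s$ such that

$$\sup_{n\ge1}\,n^{\alpha/2}E_{(n+1)^2}(f)=\infty .$$

Every derivative of this $\varphi$ is bounded and has finitely many zeros, so $\varphi$ satisfies the hypotheses of Ref.[11]. The printed statement thus fails for $m=0$ and $p=\infty$, even if $C$ may depend on $f$.

**Proof.** Suppose there is no such $f$. Then the Banach space $X$ of bounded $\alpha$-Hölder functions is the union of the closed sets

$$\{f:\ E_{(n+1)^2}(f)\le Bn^{-\alpha/2}\text{ for all }n\ge1\},\qquad B=1,2,\dots$$

By Baire's theorem one of them contains a ball. Subtracting an approximant of its centre, we obtain

$$E_M(f)\le C\|f\|_X\,n^{-\alpha/2}\qquad(f\in X,\ M=2(n+1)^2).\tag{5.1}$$

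Let $k=\lceil n^{9/20}\rceil$. Divide $S$ into $T=k^s$ equal cubes with centres $x_1,\dots,x_T$. For any signs $\varepsilon_i$, the function

$$f(x)=k^{-\alpha}\sum_{i=1}^{T}\varepsilon_i\max(0,\,1-2k|x-x_i|)$$

satisfies $|f|\le1$ and $|f(x+h)-f(x)|\le2k^{-\alpha}\min(1,k|h|)\le2|h|^\alpha$. For large $n$, (5.1) gives $E_M(f)<k^{-\alpha}$ for every choice of signs. So networks with $M$ units take all $2^T$ sign patterns at the points $x_i$.

On the other hand, $N(x_i)$ has the same sign as $N(x_i)\prod_{j=1}^M\big(1+(w_j\cdot x_i+b_j)^2\big)$. This is a polynomial of degree at most $2M$ in the $l=(s+2)M$ parameters of $N$. For large $n$ we have $T\ge n^{9/4}\ge l$, and Warren's theorem gives $2^T\le(4T)^l$. Hence $n^{9/4}\le T\le Cn^2\log n$, a contradiction. □

The cases with $s=3,4$ outside Theorem 5.1 are left undecided. For $s=4$, $p<2$, $\alpha=1$, $m=0$ and a quadratic spline $\varphi$, the printed count would give the rate $M^{-1/4}$ for squared ReLU networks on $W^{1,p}$. That case is listed as open in Ref.[17, Table 1].
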